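# Hardness of Counting Markov Equivalent Directed Acyclic Graphs under Worst-Case Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma (UAI 2023) showed that the DAGs of a Markov equivalence class (MEC) that agree with given edge directions can be counted in time $O(k!k^2n^4)$, where $n$ is the number of vertices and $k$ is the max-clique-knowledge. That paper proposes the count as a measure of the efficacy of an intervention. Before an experiment is run, however, one knows which edges it will orient but not how. We show that tractability does not extend to the worst outcome. Already for $k=2$, the largest count is NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$, for every fixed $\varepsilon>0$. The same holds for batches of single-vertex interventions when $k$ is unrestricted. Exact computation is NP-hard even on MECs of treewidth two, for $k=2$, and for interventions with $k=3$. For $k=2$, it is also #P-hard to compute the entropy of the outcome to a prescribed number of bits. The bounds for the worst outcome are close to optimal: for fixed $k$ and $\delta>0$ there is a polynomial-time $2^{\delta n}$-approximation, and for bounded clique size there is a fully polynomial approximation scheme.

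## 1 Introduction

Observational data determine a causal DAG only up to its Markov equivalence class (Verma and Pearl, 1990). The size of this class measures what remains unknown, and it can be computed in polynomial time (Wienöbst et al., 2021).

Directions of further edges, called *background knowledge* (Meek, 1995), shrink the class. Counting the DAGs that remain is #P-hard in general (Wienöbst et al., 2021). Sharma (2023) showed that it is fixed-parameter tractable in the *max-clique-knowledge* $k$, the largest number of vertices of a clique that are touched by knowledge edges inside that clique. In particular, the problem is polynomial for bounded treewidth.

**Knowledge that has not yet arrived.** One use that Sharma gives for this count is to rate an intervention. The count is available only once the directions are known, but an experiment has to be judged before it is run. At that point we know only the set $F$ of edges that the experiment, or an expert, will orient. The classical criteria are then the size of the largest class that may remain and the entropy of the outcome (He and Geng, 2008).

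The parameter $k$ depends only on $F$. So when $k$ is small, each of the exponentially many outcomes is easy to evaluate. We ask whether Sharma's theorem can be strengthened to evaluate these criteria as well.

### 1.1 Our Contributions

For an orientation $\mathcal K$ of $F$, let $N(\mathcal K)$ be the number of DAGs of the MEC that agree with it. Put $M_\infty=\max_{\mathcal K}N(\mathcal K)$ and $M_q=\sum_{\mathcal K}N(\mathcal K)^q$.

**Main result.** Unless P = NP, the strengthening fails at the smallest nontrivial value of the parameter. Even when no clique contains two edges of $F$, so that $k=2$, it is NP-hard to approximate $M_\infty$ within $2^{n^{1-\varepsilon}}$ (Theorem 3.2). Bounded treewidth does not restore exact computation: for a given batch of single-vertex interventions, finding the size of the largest remaining class is NP-hard at treewidth two (Theorem 3.3).

**Discussion.** Each row below pairs a lower bound with an algorithm that limits how far it can be improved. Here $\varepsilon,\delta>0$ are fixed.

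| Quantity and restriction | Hard | Polynomial time |
|---|---|---|
| $M_\infty$, fixed $k\ge2$ | factor $2^{n^{1-\varepsilon}}$ | factor $2^{\delta n}$ |
| $M_\infty$, fixed clique size $\ge3$ | exact value | factor $1+\varepsilon$ |
| $M_q$, fixed $k\ge2$, fixed rational $q>0$ | non-integer $q$, to a prescribed number of bits | integer $q$, exactly |

The entropy is hard in the same sense as the non-integer powers. All the lower bounds with unbounded cliques come from one family of graphs, in which $N(\mathcal K)$ essentially counts the edges of an induced subgraph of an arbitrary bipartite graph.

### 1.2 Related Work

The closest work is that of Sharma (2023) and Wienöbst et al. (2021, 2023), which evaluates one outcome at a time. The factor $k!$ in Sharma's bound comes from counting linear extensions of orders on at most $k$ elements. Faster algorithms for that task (Oka, 2026), including a subexponential one (Tandon, 2026), therefore improve it. Our lower bounds hold at $k=2$, so they apply whatever the dependence on $k$.

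AhmadiTeshnizi et al. (2020) evaluate interventions by enumerating their outcomes. Ghassami et al. (2019) study batches of single-vertex interventions with the number of oriented edges as the objective, and solve the worst case on trees. Bonilla et al. (2026) select edge queries to an expert by expected information gain. Lindgren et al. (2018) prove that *choosing* a cheapest design is NP-hard. We know of no earlier hardness result for the largest class left by a *given* design.

Similar phenomena are known for general probabilistic models:

- Marginal MAP is hard on polytrees (Park and Darwiche, 2004), and so is value of information (Krause and Guestrin, 2009).
- Marginal MAP has an approximation scheme for bounded treewidth and bounded domains (de Campos, 2011). We borrow its rounding method.
- Integer and non-integer powers of probabilistic circuits differ in complexity (Vergari et al., 2021).

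Those reductions can choose their probability tables freely. Here the distribution is uniform on an MEC, so every weight has to be produced by a chordal graph. Our gluing lemma builds on the prefix viewpoint of Wienöbst et al. (2021) and on the clique-tree dynamic program of Talvitie and Koivisto (2019).

## 2 Preliminaries

**Markov equivalence classes.** We identify an MEC with its essential graph. Its undirected components are undirected connected chordal graphs (UCCGs), and every undirected chordal graph is an essential graph (Andersson et al., 1997). Cliques and treewidth always refer to the undirected components.

**AMO.** An *acyclic moral orientation* (AMO) of a chordal graph is an acyclic orientation in which the parents of each vertex form a clique. The DAGs of an MEC are obtained by choosing an AMO of each component independently (Andersson et al., 1997). We use two elementary facts.

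- **(F1)** In an AMO, an induced path whose first edge points forward is a directed path. Hence an AMO of a UCCG has exactly one source.
- **(F2)** An orientation of a chordal graph is acyclic if it has no directed triangle, since a shortest directed cycle has no chord.

**Initial cliques.** An AMO orders every clique linearly. A clique $P$, possibly empty, is *initial* if no arc enters $P$ from outside. Reordering an initial clique gives another AMO.

**Queries and clique-knowledge.** A *query set* $F$ is a set of undirected edges of an MEC $G$. An *outcome* $\mathcal K$ is an orientation of $F$. The *max-clique-knowledge* $k$ is the maximum, over cliques $C$, of the number of endpoints of edges of $F$ that lie inside $C$. We define $N(\mathcal K)$, $M_q$ and $M_\infty$ as in Section 1.1.

For a uniformly random DAG of the class, $M_2/M_1$ is the expected size of the remaining class. The entropy of the outcome is
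$$\mathrm{Ent}=-\sum_{\mathcal K}\frac{N(\mathcal K)}{M_1}\ln\frac{N(\mathcal K)}{M_1}.$$

**Interventions.** For a vertex set $I$, let $F(I)$ be the set of undirected edges that meet $I$. Intervene on each vertex of $I$ separately. Two DAGs of the MEC are then interventionally equivalent exactly when they agree on $F(I)$ (Hauser and Bühlmann, 2012). So $M_\infty(G,F(I))$ is the size of the largest interventional class.

## 3 Main Result

**Problem 3.1 (Counting AMOs for the worst outcome).**
**INPUT:** An MEC $G$ on $n$ vertices and a query set $F$.
**OUTPUT:** $M_\infty(G,F)$.

**Theorem 3.2 (Main result).** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $M_\infty$ within a factor $2^{n^{1-\varepsilon}}$. This holds (a) for query sets with $k=2$, and (b) for query sets of the form $F(I)$, with $k$ unrestricted.*

**Theorem 3.3 (Treewidth two).** *Deciding whether $M_\infty$ is at least a given integer is NP-complete on UCCGs of treewidth two. This holds (a) for query sets with $k=2$, and (b) for query sets $F(I)$ with $k=3$.*

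Neither treewidth two nor the value $k=3$ in (b) can be lowered, unless P = NP. A tree has only as many AMOs as vertices. If $F(I)$ has $k=2$, then its edges lie in no triangle, so they are bridges and point away from the source. In both cases a component has at most $n$ feasible outcomes, and each can be evaluated by Sharma's algorithm.

**Theorem 3.4 (Entropy and power sums).** *Restrict to UCCGs and query sets with $k=2$.*

1. *Given $p$ in unary, it is #P-hard to compute $\mathrm{Ent}$ within additive error $2^{-p}$. The same holds for $M_q$, for every fixed non-integer rational $q>0$.*
2. *Computing $M_q$ for positive integers $q$ is #W[1]-hard with parameter $q$.*

Part 1 concerns high precision only. For fixed $k$, sampling DAGs and applying Sharma's algorithm estimates the entropy to inverse polynomial error.

**Theorem 3.5 (Upper bounds).**

1. *For every fixed integer $q\ge2$, $M_q$ can be computed with $O(k!k^2n^{q+1})$ arithmetic operations on integers of polynomial length. Hence, for fixed $k$ and $\delta>0$, $M_\infty$ can be approximated within $2^{\delta n}$ in polynomial time.*
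2. *For every fixed bound on the clique size, Problem 3.1 has a fully polynomial-time approximation scheme.*

The independence of the components gives a reduction that we use in both directions.

**Proposition 3.6.** *$M_q$ and $M_\infty$ are the products of their values on the undirected components of $G$.*

Section 4 builds the hard instances, Section 5 proves the lower bounds, and Section 6 treats the upper bounds. Proofs that are omitted or only sketched are given in full in the Supplementary Material.

## 4 The Construction

We first count AMOs around a clique. Fix an outcome $\mathcal K$. For a clique $P$ of a chordal graph $J$, let $\phi_J(P)$ be the number of AMOs of $J$ such that:

- $P$ is initial and has one prescribed order;
- the AMO agrees with $\mathcal K$ on all query edges of $J$ that are not inside $P$.

The number does not depend on the prescribed order. For a clique $X$, we write $\phi_X$ when $J$ is the complete graph on $X$.

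Let $C$ be a clique of a chordal graph $H$. Let $D_1,\dots,D_r$ be the components of $H-C$, with neighborhoods $S_i\subseteq C$, numbered so that $|S_1|\le\dots\le|S_r|$. Put
$$G_i=H[S_i\cup D_i],\qquad H_i=H[C\cup D_i\cup\dots\cup D_r],\qquad H_{r+1}=H[C].$$
Call $D_i$ *active* in an AMO if some arc goes from $D_i$ to $S_i$. It is inactive exactly when $S_i$ is initial in $G_i$. So for $P\subseteq S_i$, the number of active AMOs among those counted by $\phi_{G_i}(P)$ is
$$\psi_i(P)=\phi_{G_i}(P)-\phi_{S_i}(P)\,\phi_{G_i}(S_i).$$
Set $\psi_i(P)=0$ if $P\not\subseteq S_i$, and note that $\psi_i(S_i)=0$.

**Lemma 4.1 (Gluing).** *If $D_i$ is active, then $S_i$ is a prefix of the order of $C$. Moreover, for every $P\subseteq C$,*
$$\phi_{H_i}(P)=\phi_{G_i}(S_i)\,\phi_{H_{i+1}}(P)+\psi_i(P)\,\phi_{H_{i+1}}(S_i).\tag{1}$$

Suppose that no query edge lies inside $C$. Unrolling (1) gives
$$N(\mathcal K)=\sum_{S_{i_1}\subsetneq\dots\subsetneq S_{i_l}}\psi_{i_1}(\emptyset)\,\psi_{i_2}(S_{i_1})\cdots\psi_{i_l}(S_{i_{l-1}})\;(|C|-|S_{i_l}|)!\prod_{j\notin\{i_1,\dots,i_l\}}\phi_{G_j}(S_j).\tag{2}$$
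The sum is over sequences of indices, and the empty sequence contributes $|C|!\prod_j\phi_{G_j}(S_j)$. Thus two query edges that share no clique still interact when their separators are nested.

Two more tools let us evaluate and adjust the terms of (2).

**Lemma 4.2 (Joins).** *Join a clique $S$ completely to a chordal graph $D$. Let $P\subsetneq S$ and $m=|S\setminus P|$. Consider the AMOs in which $P$ is initial with a prescribed order. Each determines an AMO $\beta$ of $D$ and an initial clique $X$ of $\beta$, namely the set of vertices of $D$ with a child in $S$. Every pair $(\beta,X)$ arises from exactly $m!\binom{|X|+m-1}{|X|}$ such AMOs.*

**Lemma 4.3 (Weights).** *For every integer $W\ge1$, one can construct in time polynomial in $\log(2W)$ a rooted UCCG $Y(W)$ with cliques of size at most three, in which the root is the source of exactly a $1/W$ fraction of the AMOs.*

*Suppose that, at distinct vertices $v$ of a UCCG $J$, we attach graphs $Y(W_v)$ by identifying their roots with these vertices. If all query edges lie in $J$, the new counts are*
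$$d\sum_{\alpha}W_{\mathrm{source}(\alpha)}.$$
*Here $\alpha$ ranges over the AMOs of $J$ that agree with $\mathcal K$, $W_v=1$ at all other vertices, and $d$ is a polynomial-time computable number independent of $\mathcal K$.*

Our gadget is the *lollipop* $\Lambda(a,b)$. It consists of a clique on $a$ vertices containing a vertex $u$, a path on $b$ vertices with an end $v$, and the query edge $uv$. We call it *open* if $u\to v$ and *closed* otherwise. When it is open, its AMOs have large initial cliques, which makes it much more likely to be active.

**Definition 4.4.** Let $B=(L,R,E)$ be a bipartite graph with $|L|=|R|=\nu\ge4$. Let $x$ be a positive integer, and let $\mu\ge1$ be such that $\mu x$ is an integer. The graph $G(B,x,\mu)$ consists of:

- a clique $Q=L\cup L'\cup\{z\}$, where $|L'|=\nu$;
- for each $i\in L$, a lollipop $D_i=\Lambda(x^2,\mu x^2)$ joined completely to $S_i=\{i\}$;
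- for each $j\in R$, a lollipop $D_j=\Lambda(x,\mu x)$ joined completely to a set $S_j\subseteq L\cup L'$ with $|S_j|=\nu$ and $S_j\cap L=N_B(j)$.

The query set $F$ consists of the $2\nu$ query edges of the lollipops.

This graph is a UCCG, since it is obtained by gluing chordal graphs along cliques. Each clique contains at most one query edge, so $k=2$. We identify an outcome with its set $A\subseteq L\cup R$ of open lollipops. Let $e(A)$ be the number of edges of $B$ inside $A$, and put $\lambda=1/\mu$.

**Lemma 4.5.** *For a lollipop $D_j=\Lambda(a,b)$ and $m\ge1$, put*
$$g_j(m)=\begin{cases}m!\left(\binom{a+m}{m}-1+\frac1a\binom{m+1}2\right)&\text{if it is open,}\\[3pt] m!\left(m+\left(2-\frac1b\right)\binom{m+1}2\right)&\text{if it is closed.}\end{cases}$$
*Then $N(A)=c_0\,\mu^{2\nu-|A|}\,\Psi(A)$, where $c_0=((x^2)!\,x!)^\nu$ and*
$$\Psi(A)=(2\nu+1)!+(2\nu)!\sum_{i\in L}g_i(1)+(\nu+1)!\sum_{j\in R}g_j(\nu)+(\nu+1)!\sum_{ij\in E}g_i(1)\,g_j(\nu-1).\tag{3}$$
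*If $x\ge\nu^4$, then with $c=c_0\,\mu^{2\nu}(\nu+1)!\,x^{\nu+1}$,*
$$N(A)=c\,\lambda^{|A|}\big(e(A)+\eta(A)\big),\qquad 0\le\eta(A)\le4\nu^4/x.\tag{4}$$

## 5 Hardness Analysis

By (4), the worst outcome is a vertex set that induces many edges, at a price $\lambda$ per vertex. We set the price so that the ideal choice is a biclique of prescribed size.

**Proof of Theorem 3.2.** It is NP-complete to decide whether a bipartite graph $B$ contains $K_{r,r}$ (Garey and Johnson, 1979, problem GT24). After adding isolated vertices, assume $|L|=|R|=\nu\ge\max(4,r)$. Take $G=G(B,x,\mu)$ with
$$\mu=\frac{2r+1}{2r-1},\qquad x=432(2r-1)\nu^4,$$
and put $\theta=c\,r^2\lambda^{2r}$. Let $I$ consist of the vertex $v$ of each lollipop. Since $F\subseteq F(I)$, we have $M_\infty(G,F(I))\le M_\infty(G,F)$.

*Suppose that $B$ has no $K_{r,r}$.* Let $w(s)=s\lambda^s$. The ratio $w(s+1)/w(s)$ decreases with $s$, and
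$$\frac{w(r+1)}{w(r)}=1-\frac1{2r^2+r},\qquad\frac{w(r-1)}{w(r)}=1-\frac1{2r^2-r}.$$
So $w(s)\le(1-\frac1{3r^2})\,w(r)$ for all $s\ne r$.

We always have $\lambda^{|A|}e(A)\le w(|A\cap L|)\,w(|A\cap R|)$. If both parts of $A$ have size $r$, then also $e(A)\le r^2-1$. Hence every $A$ satisfies
$$\lambda^{|A|}e(A)\le\Big(1-\frac1{3r^2}\Big)r^2\lambda^{2r}.$$
The quantity $\lambda^{2r}$ increases with $r$, so it is at least $1/9$. The error term in (4) thus contributes at most $4c\nu^4/x\le\theta/(12r^2)$. Therefore
$$M_\infty(G,F)\le\Big(1-\frac1{4r^2}\Big)\theta.$$

*Suppose that $A$ spans a $K_{r,r}$.* Define an outcome of $F(I)$ as follows. In each lollipop $D_j$, direct all edges between $S_j$ and $v$ towards $v$. Let $v'$ be the path neighbor of $v$. Choose $u\to v\to v'$ if $j\in A$, and $v'\to v\to u$ otherwise.

- For $j\notin A$, we have $\phi_{G_j}(S_j)=(a-1)!(b-1)\ge(1-1/x)\,\mu\,a!$.
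- For $j\in A$, we have $\phi_{G_j}(S_j)=a!$. The admissible sets $X$ in Lemma 4.2 are the prefixes of the clique of the lollipop. So, for $m=|S_j\setminus P|\ge1$,
$$\psi_j(P)=a!\,m!\left(\tbinom{a+m}m-1\right)\ge a!\,a^m.$$

In (2), keep only the $r^2$ chains $S_i\subsetneq S_j$ with $i,j\in A$. This gives
$$M_\infty(G,F(I))\ge(1-1/x)^{2\nu}\,\theta\ge\Big(1-\frac1{8r^2}\Big)\theta.$$

*Amplification.* For both query sets, the two cases differ by a factor of at least $1+\frac1{8r^2}\ge2^{1/(8r^2)}$. Let $G$ have $n_0$ vertices, and take $h=(17r^2n_0)^{\lceil1/\varepsilon\rceil}$ disjoint copies of it. This is an MEC of polynomial size $n=hn_0$, and in case (a) it still has $k=2$. By Proposition 3.6, the gap becomes at least $2^{h/(8r^2)}$. Since $n^{1-\varepsilon}\le h/(17r^2)$, the gap exceeds $(2^{n^{1-\varepsilon}})^2$. An approximation within $2^{n^{1-\varepsilon}}$ therefore separates the cases. ∎

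**Proof sketch of Theorem 3.3.** We attach many fans to one hub and place a target in each. An outcome then has a count of the form $\big(\prod_{j\in A}\lambda_j\big)\big(W_0+\sum_{j\in A}w_j\big)$, up to a small error. Using Lemma 4.3, we make $w_j$ almost exactly proportional to $\ln(1/\lambda_j)$. The count then peaks when the product takes one prescribed value, and prime factorization turns this condition into an exact cover.

**Proof sketch of Theorem 3.4.** Attaching a heavy weight at $z$ adds a huge constant to every $N(A)$. One precise evaluation then reveals the moments of $N(A)$ through a Taylor expansion, provided that no Taylor coefficient vanishes. This is where $q$ must be a non-integer. The moments determine the number of independent sets of $B$. For integer $q$, interpolation in $x$ and $\mu$ extracts the number of $q$-edge matchings of $B$.

## 6 Upper Bounds

Both algorithms use the following decomposition of a UCCG $G$. A *block* is a pair $(S,D)$ in which $D$ is a nonempty connected vertex set and its neighborhood $S$ is a clique.

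**Observation 6.1.** *In every block, some $w\in D$ is adjacent to all of $S$.*

Start from the block $(\emptyset,V)$. Given a block $(S,D)$, choose such a $w$, and put $H=G[S\cup D]$ and $C=S\cup\{w\}$. The components of $H-C$ give new blocks $(S_i,D_i)$. Every vertex is chosen once, so there are $n$ blocks, and they can be found in time $O(n^3)$.

The graph $G$ is thereby assembled by $O(n)$ steps of three kinds, each producing a graph with a *boundary* clique:

1. Start with $H_{r+1}=G[C]$, with boundary $C$.
2. Glue $G_i$, with boundary $S_i$, to $H_{i+1}$, giving $H_i$ with boundary $C$.
3. Shrink the boundary of $H_1=H$ from $C$ to $S$.

**Proof sketch of Theorem 3.5.** Recurrence (1) is bilinear and needs only $n$ different arguments $P$. A product of $q$ copies of it can therefore be summed over all outcomes. For bounded cliques, a partial outcome is summarized by a nonnegative vector of bounded dimension, and it suffices to keep one vector in each cell of a logarithmic grid.

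## 7 Conclusion

Max-clique-knowledge controls the cost of counting for one outcome, and of every fixed positive integer power sum over outcomes. It does not control the cost of the worst outcome or of the entropy at high precision. For the worst outcome, even treewidth two is not enough.

Theorem 3.2(b) uses targets that lie in large cliques. We leave open how well the worst outcome of interventions can be approximated when $k$ is bounded but other cliques are large.

## References

- A. AhmadiTeshnizi, S. Salehkaleybar, N. Kiyavash. LazyIter: a fast algorithm for counting Markov equivalent DAGs and designing experiments. ICML 2020.
- S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. Ann. Statist. 25, 1997.
- E. Bonilla, H. Zhao, D. Steinberg. Causal preference elicitation. arXiv:2602.01483, 2026.
- R. Curticapean, D. Marx. Complexity of counting subgraphs: only the boundedness of the vertex-cover number counts. FOCS 2014.
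- C. de Campos. New complexity results for MAP in Bayesian networks. IJCAI 2011.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- A. Ghassami, S. Salehkaleybar, N. Kiyavash. Interventional experiment design for causal structure learning. arXiv:1910.05651, 2019.
- A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. JMLR 13, 2012.
- Y. He, Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. JMLR 9, 2008.
- A. Krause, C. Guestrin. Optimal value of information in graphical models. JAIR 35, 2009.
- E. Lindgren, M. Kocaoglu, A. Dimakis, S. Vishwanath. Experimental design for cost-aware learning of causal graphs. NeurIPS 2018.
- C. Meek. Causal inference and causal explanation with background knowledge. UAI 1995.
- K. Oka. Counting linear extensions faster than $2^n$. arXiv:2608.19505, 2026.
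- J. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. JAIR 21, 2004.
- J. Provan, M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput. 12, 1983.
- V. S. Sharma. Counting Markov equivalent directed acyclic graphs consistent with background knowledge. UAI 2023; arXiv:2206.06744.
- T. Talvitie, M. Koivisto. Counting and sampling Markov equivalent directed acyclic graphs. AAAI 2019.
- K. Tandon. Exact subexponential counting of linear extensions. arXiv:2612.36006, 2026.
- A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. NeurIPS 2021.
- T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI 1990.
- M. Wienöbst, M. Bannach, M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. AAAI 2021. Extended version, with applications: JMLR 24, 2023.

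# Supplementary Material

## A Proofs omitted from Section 4

**Proof of Lemma 4.1.** We first claim that if $s\in S_j$ has a parent $y\in D_j$, then every later vertex $s'$ of $S_j$ has a parent in $D_j$.

Suppose not. Take a shortest path in $D_j$ from the neighborhood of $s'$ to $y$, and prepend $s'$. The result is an induced path whose first edge leaves $s'$. By (F1) it is directed, and it forms a cycle with $y\to s\to s'$. This proves the claim.

So if $D_j$ is active, the last vertex of $S_j$ has a parent in $D_j$. That vertex has no parent in $C\setminus S_j$, because $C\setminus S_j$ has no neighbor in $D_j$. Hence $S_j$ is a prefix of $C$.

An orientation of $H_i$ is a pair of orientations, $\beta$ of $G_i$ and $\gamma$ of $H_{i+1}$, that agree on $S_i$. Every triangle lies in one of these two graphs. By (F2), the pair is an AMO exactly when $\beta$ and $\gamma$ are AMOs and

> $(*)$ no vertex of $S_i$ has both a parent in $D_i$ and a parent in $V(H_{i+1})\setminus S_i$.

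If $D_i$ is inactive, then $(*)$ holds, and $P$ is initial in the pair exactly when it is initial in $\gamma$. Choosing $\gamma$ and then $\beta$ gives the first term of (1).

Now let $D_i$ be active, and let $s$ be the last vertex of $S_i$. Suppose that a vertex of $S_i$ has a parent in $D_j$ for some $j>i$. Then $S_i$ and $S_j$ are both prefixes of $C$, so $S_i\subseteq S_j$. By the claim, $s$ has parents in both $D_i$ and $D_j$, contradicting $(*)$. Thus $S_i$ is initial in $\gamma$. An initial $P$ is a prefix of $C$ that omits $s$, so $P\subseteq S_i$.

Conversely, take an active $\beta$ in which $P$ is initial. Take any $\gamma$ in which $S_i$ is initial, with the order given by $\beta$. Then $(*)$ holds and $P$ is initial in the pair. This gives the second term. ∎

**Proof of Lemma 4.2.** Let $s$ be the last vertex of $S$. By acyclicity, $X$ is the set of parents of $s$ in $D$, so it is a clique. It is initial in $\beta$, since an arc $y\to y'$ with $y\in D\setminus X$ and $y'\in X$ would give the cycle $s\to y\to y'\to s$.

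All edges between $S$ and $D\setminus X$ leave $S$. It remains to choose an order of $(S\setminus P)\cup X$ that extends $\beta$ on $X$ and ends in $S$. There are $m!\binom{|X|+m-1}{|X|}$ such orders.

Each choice gives an AMO. Indeed, $S\cup X$ is a linearly ordered initial clique, and the parents of any other vertex are $S$ together with its parents in $\beta$. ∎

**Proof of Lemma 4.3.** Consider first the attachment of arbitrary rooted UCCGs. An orientation of the whole graph is an AMO exactly when its restrictions are AMOs and no attachment vertex has parents on both sides. So the graph attached at $v$ is unconstrained if $v$ is the source of $\alpha$, and otherwise it must have its root as source. This gives the formula, where $d$ is the product, over the attached graphs, of the number of AMOs whose source is the root.

For the construction, let $Y(1)$ be a single vertex. We use two operations.

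- Attach $Y(W)$ at one end of an edge, and make the other end the root. This gives $Y(W+1)$.
- Join an apex to a path $x_1x_2x_3x_4$, attach $Y(W)$ at the apex, and make $x_1$ the root. By Lemma 4.2, the apex and $x_1,\dots,x_4$ are the source of $4,2,3,3,2$ AMOs of the fan, respectively. The new value is $(4W+10)/2=2W+5$.

Every $W\ge7$ has the form $2W'+5$ or $2W'+6$ with $W'\ge1$, so $O(\log 2W)$ operations suffice. The number of AMOs whose source is the root is $2$ raised to the number of operations of the second kind. ∎

**Proof of Lemma 4.5.** An open lollipop has $a!$ AMOs, since the clique is ordered freely and the path points away from it. The nonempty initial cliques are the $a$ nonempty prefixes of the clique, together with $\{u,v\}$ when $u$ is first.

A closed lollipop has $(a-1)!\,b=\mu\,a!$ AMOs, since its source is on the path and $u$ is first in the clique. The nonempty initial cliques are the source alone and the source with one neighbor. The degrees of the path vertices sum to $2b-1$.

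Apply Lemma 4.2 and the identity $\sum_{t=0}^a\binom{t+m-1}t=\binom{a+m}m$. In both cases we get
$$\psi_j(P)=\phi_{G_j}(S_j)\,g_j(|S_j\setminus P|)\qquad\text{for }P\subsetneq S_j.$$
The only strict inclusions among the separators are $S_i\subsetneq S_j$ with $ij\in E$. So (2), with $C=Q$, gives (3).

Now let $x\ge\nu^4$, and note that $(2\nu)^\nu\le\nu^{2\nu}\le x^{\nu-2}$. For $m\in\{\nu-1,\nu\}$ we have:

| | open | closed |
|---|---|---|
| $i\in L$ | $x^2\le g_i(1)\le x^2(1+1/x)$ | $g_i(1)\le3$ |
| $j\in R$ | $x^m\le g_j(m)\le(x+m)^m\le x^m(1+2\nu^2/x)$ | $g_j(m)\le3\nu^2\,\nu!\le x^{\nu-2}$ |

Divide (3) by $(\nu+1)!\,x^{\nu+1}$.

- The first three terms contribute at most $1/x$, $1/x$ and $2\nu/x$.
- An edge with both ends open contributes between $1$ and $1+3\nu^2/x$.
- Any other edge contributes at most $2/x$.

All terms are nonnegative and $|E|\le\nu^2$. Hence $0\le\eta(A)\le(2+2\nu+3\nu^4)/x\le4\nu^4/x$. ∎

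## B Proofs omitted from Section 5

**Proof of Theorem 3.3.** Membership in NP follows by guessing an outcome and running Sharma's algorithm. For hardness we reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979, problem SP2), encoding elements by primes as in the standard reduction to Subset Product. We prove (b) first.

*The numbers.* Let $T_1,\dots,T_m$ be triples from $\{1,\dots,\nu\}$. Let $\pi_1,\dots,\pi_\nu$ be the first $\nu$ primes above $2\nu$. These are bounded by a polynomial in $\nu$. Put
$$p_j=\prod_{e\in T_j}(\pi_e-1),\qquad p'_j=\prod_{e\in T_j}\pi_e,\qquad \ell_j=\ln\frac{p'_j}{p_j},\qquad \ell^*=\sum_e\ln\frac{\pi_e}{\pi_e-1}\le\frac12 .$$
For $A\subseteq\{1,\dots,m\}$, let $\ell(A)=\sum_{j\in A}\ell_j$.

We have $\ell(A)=\ell^*$ exactly when $A$ is an exact cover. To see this, let $n_e$ be the number of triples of $A$ containing $e$, and suppose that some $n_e\ne1$. The largest such $\pi_e$ does not cancel in $\prod_e(\pi_e/(\pi_e-1))^{n_e-1}$, so this product is not $1$.

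The product is a ratio of positive integers that are at most $\Delta=\prod_jp'_j\prod_e\pi_e$. So if $A$ is not an exact cover, then $|\ell(A)-\ell^*|\ge1/\Delta$.

Let $\Gamma=200m\Delta^2$. Compute positive integers $W_0,\dots,W_m$ with
$$|W_0-\Gamma(1-\ell^*)|\le1,\qquad|W_j-\Gamma p_j\ell_j/2|\le1 .$$
They have polynomially many bits.

*The graph.* For each $j$, take a path consisting of a left arm of $p_j$ vertices, a vertex $t_j$, and a right arm of $p'_j$ vertices. Join a hub $o$ to all vertices of these paths. Attach $Y(W_0)$ at $o$, and attach $Y(W_j)$ at the far end of the $j$th left arm. The result is a UCCG of polynomial size with cliques of size at most three, so it has treewidth two. For $I=\{t_1,\dots,t_m\}$, the query set $F(I)$ has $k=3$.

*The counts.* Apply Lemma 4.2 before attaching the weights. An AMO is given by a source $z_j$ on each path and by the parent set $X$ of $o$. Either $X$ is empty and the overall source is $o$, or, for one $j$, the set $X$ consists of $z_j$ and at most one of its path neighbors and the overall source is $z_j$. An outcome records, for each $j$, whether $t_j\in X$ and whether $z_j$ lies left of, at, or right of $t_j$.

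Let $d$ be the factor from Lemma 4.3, and put $\Omega=d\prod_jp'_j$.

Suppose that an outcome has $t_j\in X$ for some $j$. Then it determines $z_j$ and leaves at most three choices of $X$, each of weight one. Its count is at most $3\Omega$.

Every other outcome has count $d\,\big(\prod_jd_j\big)\big(W_0+\sum_jf_j/d_j\big)$. Here $d_j$ is the number of choices of $z_j$, and $f_j$ is the total weight of the pairs $(z_j,X)$ with $X$ a nonempty subset of the $j$th path avoiding $t_j$:

| position of $z_j$ | $d_j$ | $f_j$ |
|---|---|---|
| left | $p_j$ | $3p_j-4+2W_j$ |
| at $t_j$ | $1$ | $0$ |
| right | $p'_j$ | $3p'_j-2$ |

Replacing "at $t_j$" by "right" does not decrease the count. So it suffices to consider outcomes that are "left" on a set $A$ and "right" elsewhere. Put $h(y)=(1+y)e^{-y}$ and $\Theta=\Gamma e^{-\ell^*}$. The number $\Theta$ is rational and at least $120m\Delta^2$. The table and the choice of weights give
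$$\Big|\frac{N(A)}\Omega-\Theta\,h\big(\ell(A)-\ell^*\big)\Big|\le4m+1\le5m.\tag{5}$$

*The gap.* We have $h(0)=1$ and $1-h(y)=\int_0^yse^{-s}\,ds$. So $h(y)\le1-1/(6\Delta^2)$ whenever $|y|\ge1/\Delta$.

If an exact cover exists, then (5) gives $M_\infty\ge\Omega(\Theta-5m)$. Otherwise $M_\infty\le\Omega(\Theta-15m)$, a bound that also covers the outcomes of count at most $3\Omega$. The threshold $\lceil\Omega(\Theta-10m)\rceil$ separates the two cases. This proves (b).

For (a), delete the far end of each right arm, and query only the edge between each $t_j$ and its left neighbor. Then $k=2$, and each path has just two cases:

- "left", with $d_j=p_j$ and $f_j=3p_j-3+2W_j$;
- "right", with $d_j=p'_j$ and $f_j=3p'_j-1$.

So (5) holds for all outcomes, and the same threshold works. ∎

**Proof of Theorem 3.4, part 1.** Counting independent sets in bipartite graphs is #P-hard (Provan and Ball, 1983). Each added isolated vertex doubles this count, so we may assume $|L|=|R|=\nu\ge4$. Take $G=G(B,8\nu^4,1)$, and let $n$ be its number of vertices. By (4), the set $A$ is independent exactly when $N(A)<c$.

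By (3), $N(A)$ depends only on $|A\cap L|$, on $|A\cap R|$, and on the numbers of edges of the four open/closed types. We can therefore list $\rho=\mathrm{poly}(\nu)$ distinct rationals that include all its values. Their multiplicities are determined, through a Vandermonde system, by the integers
$$s_m=\sum_AN(A)^m,\qquad0\le m<\rho.$$
So it suffices to compute these. We know $s_0=4^\nu$.

If $z$ is the source of an AMO, then no lollipop is active, by Lemma 4.1. So for every $A$, exactly $T=(2\nu)!\,c_0$ of the AMOs counted by $N(A)$ have source $z$. Attach $Y(W+1)$ at $z$ to obtain $G'$, which still has $k=2$. By Lemma 4.3, its counts are $d\,(t+N(A))$, where $t=WT$.

Put $y_A=N(A)/t$ and $Z=\sum_A(1+y_A)$. The number $Z=M_1(G')/(dt)$ is computable in polynomial time (Wienöbst et al., 2021). We have
$$M_q(G')=(dt)^q\sum_A(1+y_A)^q,\qquad\mathrm{Ent}(G')=\ln Z-\frac1Z\sum_A(1+y_A)\ln(1+y_A).$$
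So one oracle call gives $\sum_Af(y_A)$ to any polynomial number of bits, where $f(y)=(1+y)^q$ or $f(y)=(1+y)\ln(1+y)$.

Write $f(y)=\sum_mf_my^m$. In the first case, $f_m=\binom qm$. In the second, $f_0=0$, $f_1=1$, and $f_m=(-1)^m/(m(m-1))$ for $m\ge2$. In both cases $f_m$ is a nonzero rational of length $\mathrm{poly}(m)$ for every $m\ge1$. Also $|f_m|\le\beta^m$ for a constant $\beta\ge1$.

Let $U=n!\ge\max_AN(A)$, and let $\xi=\min(1,|f_1|,\dots,|f_{\rho-1}|)$. Choose $W$, with polynomially many bits, so that $t\ge8\cdot4^\nu(\beta U)^\rho/\xi$. Obtain
$$\sum_Af(y_A)=\sum_{m\ge0}f_m\,s_m\,t^{-m}$$
within error $\xi t^{-\rho}/8$.

Suppose that $s_0,\dots,s_{m-1}$ are known, where $1\le m<\rho$. Subtract their terms and multiply by $t^m/f_m$. The terms of order above $m$ contribute at most $2\cdot4^\nu(\beta U)^{m+1}/(t\xi)\le1/4$ in absolute value. The numerical error is at most $1/8$. Rounding therefore gives $s_m$. ∎

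**Proof of Theorem 3.4, part 2.** Counting matchings with $q$ edges in a bipartite graph is #W[1]-hard with parameter $q$ (Curticapean and Marx, 2014). Pad $B$ as before.

Fix a positive integer $\mu$. By (3), $x^3\Psi(A)$ is a polynomial in $x$ of degree at most $\nu+4$, and its coefficient of $x^{\nu+4}$ is $(\nu+1)!\,e(A)$. After removing known factors, $M_q(G(B,x,\mu))$ gives the value of $\sum_A\lambda^{q|A|}(x^3\Psi(A))^q$. Interpolate at $x=1,\dots,q(\nu+4)+1$ and read off the coefficient of $x^{q(\nu+4)}$. This yields
$$\sum_A\lambda^{q|A|}e(A)^q=(1+\lambda^q)^{2\nu}\sum_{(e_1,\dots,e_q)\in E^q}\tau^{|e_1\cup\dots\cup e_q|},\qquad\tau=\frac{\lambda^q}{1+\lambda^q}.$$
The last sum is a polynomial in $\tau$ of degree at most $2q$. Its coefficient of $\tau^{2q}$ is $q!$ times the number of $q$-edge matchings. Interpolating at $\mu=1,\dots,2q+1$ recovers it.

All queries have size polynomial in $\nu$ and $q$, have $k=2$, and use the same parameter $q$. ∎

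## C Proofs omitted from Section 6

**Proof of Observation 6.1.** Choose $w\in D$ with the most neighbors in $S$, and suppose that it misses some $s\in S$. Take a shortest path in $D$ from $w$ to a neighbor $w'$ of $s$, and append $s$. This path is induced. Every neighbor of $w$ in $S$ is adjacent to both its ends, and hence, by chordality, to all its vertices. So $w'$ has more neighbors in $S$ than $w$, a contradiction. ∎

**Proof of Theorem 3.5, part 1.** By Proposition 3.6, assume that $G$ is a UCCG. Let $\mathcal S$ be the family of the at most $n$ sets $S$ occurring in blocks. It contains $\emptyset$.

For each graph $J$ with boundary $X$ in the assembly of Section 6, we tabulate
$$Z_J(\kappa;P_1,\dots,P_q)=\sum_{\mathcal K}\prod_{h=1}^q\phi^{\mathcal K}_J(P_h).$$
Here:

- each $P_h\in\mathcal S$ is a subset of $X$;
- $\kappa$ is one of the at most $k!$ acyclic orientations of the query edges inside $X$;
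- $\mathcal K$ ranges over the orientations of the query edges of $J$ that extend $\kappa$ and are acyclic on every clique.

Outcomes with a cycle have count zero, so the single entry of the final table is $M_q$.

We first compute $\phi_X^\kappa(P)$ for the $O(n^2)$ pairs $(X,P)$ and all $\kappa$. This number is zero if $\kappa$ has an arc entering $P$ from $X\setminus P$. Otherwise, let $U$ be the set of endpoints of query edges inside $X\setminus P$, so that $|U|\le k$. As in Sharma (2023), the number is $|X\setminus P|!/|U|!$ times the number of orders of $U$ that agree with $\kappa$. Enumerating the orders of $U$ once, and grouping them by the orientation they induce, handles all $\kappa$ in $O(k!k^2)$ operations per pair.

These numbers give the tables for steps of the first kind. A step of the third kind sums over the extensions of $\kappa$.

Consider a gluing step. An orientation $\mathcal K$ is a pair of independent choices: one on $G_i$ extending $\kappa|_{S_i}$, and one on $H_{i+1}$ extending $\kappa$. After substituting the definition of $\psi_i$, equation (1) has at most three terms. Each is a coefficient depending only on $\kappa$, times a value of $\phi_{G_i}$, times a value of $\phi_{H_{i+1}}$, with arguments in $\mathcal S$.

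Multiply the $q$ copies of (1) and sum over $\mathcal K$. This expresses each entry of $Z_{H_i}$ as a linear combination of at most $3^q$ products of an entry of $Z_{G_i}$ and an entry of $Z_{H_{i+1}}$.

There are $O(n)$ tables, each with at most $k!\,n^q$ entries, and an entry is located in $O(k^2)$ operations. All numbers have polynomial length. This proves the stated bound.

Finally, a vertex and its parents form a clique in any AMO, so $|F|\le kn$. Hence
$$M_\infty\le M_q^{1/q}\le2^{kn/q}M_\infty,$$
and any fixed $q>\max(2,k/\delta)$ gives the approximation. ∎

**Proof of Theorem 3.5, part 2.** Let all cliques have size at most $\omega$, and let $0<\varepsilon\le1$. It suffices to treat a UCCG, since we can use accuracy $\varepsilon/(2n)$ on each component.

Consider a graph $J$ with boundary $X$ and an orientation $\mathcal K$ of its query edges. The *profile* of $\mathcal K$ has one entry for each order $\sigma$ of $X$ and each $T\subseteq X$. The entry counts the AMOs of $J$ that agree with $\mathcal K$, order $X$ by $\sigma$, and in which $T$ is the set of vertices of $X$ with a parent outside $X$. A profile has at most $\omega!\,2^\omega$ entries, each at most $n!$.

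By $(*)$, an entry $(\sigma_1,T_1)$ of $G_i$ and an entry $(\sigma,T_2)$ of $H_{i+1}$ combine exactly when:

- $\sigma_1=\sigma|_{S_i}$;
- $T_1\cap T_2=\emptyset$;
- all $\sigma$-predecessors of vertices of $T_1$ lie in $S_i$.

Their product then contributes to the entry $(\sigma,T_1\cup T_2)$ of $H_i$. Shrinking the boundary from $S\cup\{w\}$ to $S$ sends $(\sigma,T)$ to $(\sigma|_S,T')$, where $T'$ consists of $T\cap S$ and the vertices after $w$. So the two operations on profiles are bilinear and linear, respectively, with nonnegative coefficients.

We maintain a list of partial outcomes with their exact profiles. At a step of the first kind, we list all orientations of the query edges in $C$. At a gluing step, we combine all pairs that agree on the query edges in $S_i$.

Let $\delta=\varepsilon/(4n)$. After each of the at most $2n$ gluing or shrinking steps, we keep one partial outcome from each class. Two partial outcomes are in the same class if they agree on the boundary and, in every entry, their profiles are both zero or have the same value of $\lfloor\log_{1+\delta}(\cdot)\rfloor$. For fixed $\omega$, the number of classes is polynomial in $n$ and $1/\varepsilon$.

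By induction, every partial outcome has a retained one that agrees with it on the boundary and whose profile, multiplied by $(1+\delta)^s$, is at least as large in every entry. Here $s$ is the number of trimming steps used to assemble the graph in question.

At the end the boundary is empty, and the profile is the single number $N(\mathcal K)$. The best retained outcome therefore has count at least $M_\infty/(1+\delta)^{2n}\ge M_\infty/(1+\varepsilon)$. ∎
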